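\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{How Far Is a Misspecified Linear Markov Decision Process\\ from a Linear One?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a misspecified linear Markov decision process, the transition kernel is within $\eps$ of a linear function of $d$ features. That function need not be a transition kernel. We ask how far the process can be from one that is exactly linear, and give three answers. (1) If the features are kept, the worst-case distance is $\Theta(\eps^{2/d})$, with absolute constants. (2) For each feature map, the worst-case distance is determined, up to a factor $O(d^2\log(d/\eps))$, by how well polytopes approximate the convex hull of the features. (3) If the features may be replaced, then reaching distance $\eps^\beta$, for any fixed $\beta\in(0,1)$, takes dimension $\eps^{-\Theta(\sqrt d)}$ in the worst case as $\eps\to0$. We also construct a process whose misspecification is exponentially small in $d$, yet one episode refutes its linearity, and planning in any linear model with the same features fails on some task.
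\end{abstract}

\section{Introduction}

Linear Markov decision processes (LMDPs) are a standard setting for studying reinforcement learning with many states. Since exact linearity is rarely plausible, \citet{jin} also defined misspecified LMDPs (MLMDPs), whose rewards and transitions are within $\eps$ of linear functions of $d$ known features. These can still be learned efficiently. For example, the \texttt{Sup-LSVI-UCB} algorithm of \citet{vial} has regret $\tilde O(\sqrt{d^3H^4K}+\sqrt d H^2K\eps)$ over $K$ episodes of length $H$, without being told $\eps$.

It is natural to picture an MLMDP as an LMDP that has been perturbed by $\eps$. The definition is weaker than that. It places the next-state distribution near a signed measure $\phi(s,a)^\trans\mu$. The negative part of this measure has mass at most $\eps$, but deleting it destroys linearity. The difference matters whenever an actual LMDP is needed: as the nominal model in a corruption bound, as the output of a model-based learner, or as the null hypothesis of a test.

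For contextual bandits ($H=1$) there is no difficulty, because shifting and rescaling the linear reward gives a valid model within $2\eps$. For $H\ge2$, we ask three questions.
\begin{enumerate}[label=(Q\arabic*),itemsep=0pt,topsep=0pt]
\item\label{q1} {\bf Worst case:} How far can an MLMDP be from all LMDPs with the same features?
\item\label{q2} {\bf Given features:} Which property of the feature map controls this distance?
\item\label{q3} {\bf New features:} If the features can be replaced, how many are needed to get close?
\end{enumerate}
We have not found these questions in the literature. Table~\ref{tab} summarizes our answers.

\begin{table}[t]
\centering
\caption{Approximating an MLMDP by an LMDP. The function $\omega_\phi$ is defined in \eqref{eq:omega}. The last row holds for $d\ge 2000/\beta$ and small $\eps$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
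\hline
 & {\bf Quantity} & {\bf Upper bound} & {\bf Lower bound}\\
\hline
\ref{q1} & Distance, worst features & $O(\eps^{2/d})$ & $\Omega(\eps^{2/d})$\\
\ref{q2} & Distance, features $\phi$ & $6\,\omega_\phi(\eps)$ & $\omega_\phi(\eps)/(8d^2\log(8d/\eps))$\\
\ref{q3} & Dimension for distance $\eps^\beta$ & $H\eps^{-7\beta\sqrt d}$ & $\eps^{-\beta^{3/2}\sqrt d/128}-d$\\
\hline
\end{tabular}
\end{table}

{\bf Contributions:}
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item {\bf A separating example:} Section~\ref{sec:example} gives an MLMDP with $\eps=e^{-\Omega(d)}$ that is at constant distance from every LMDP with its features. Planning in any of those LMDPs has constant loss on some linear reward, although \texttt{Sup-LSVI-UCB} learns each of these tasks.
\item {\bf Two repair procedures:} Section~\ref{sec:repair} explains how to turn an MLMDP into an LMDP, with and without new features. The second procedure reduces the exponent of the dimension from order $d$, which state aggregation gives, to order $\sqrt d$.
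\item {\bf Matching lower bounds:} Section~\ref{sec:results} shows that the first procedure is optimal up to an absolute constant in the worst case, and nearly optimal for every feature map. It also shows that the order $\sqrt d$ cannot be improved.
\end{itemize}

\subsection{Related work}

{\bf Misspecification and corruption:} Regret analyses for MLMDPs \citep{jin,vial,zhang} work directly with the signed model and never need a nearby LMDP. Corruption-robust algorithms \citep{lykouris,wei} measure errors relative to an uncorrupted process that is exactly linear. \citet{wei} note that their bounds recover those from the misspecification literature. Our results show what is lost if such a bound is applied to a general MLMDP as a black box.

{\bf Valid models:} Model-based methods such as that of \citet{agarwal} fit a valid low-rank kernel and then plan in it. \citet{sethi} test the hypothesis that an MDP is linear. \citet{yang} assume that all features are convex combinations of a few \emph{anchor} features. Theorem~\ref{thm:given} shows that an approximate anchor condition is what makes misspecification behave like a perturbation.

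{\bf Nonnegative low-rank approximation:} The closest problem we know is to find a nonnegative matrix of given rank near a given matrix \citep{song}. In particular, \citet{matveev} consider repairing a low-rank approximation that has negative entries. These works study alternating projection methods in the Frobenius norm, rather than the worst-case cost of a repair.

{\bf Techniques:} The upper bound for \ref{q1} uses the polytope approximation theorem of \citet{nnr}. An exponent of the same form arises for cap coverings of convex bodies \citep{barany}. For \ref{q3}, we borrow from work on the log-rank conjecture. \citet{lovett} found large monochromatic rectangles in low-rank Boolean matrices, \citet{rothvoss} obtained them by hyperplane rounding, and \citet{hunter} extended such bounds to a class of nonnegative matrices. We use hyperplane rounding in the position of \citet{lewis}. The additional difficulty here is that rounding magnifies negative entries. Our lower bound for \ref{q3} uses the spectrum of averaging operators on the sphere, as \citet{klartag} did in communication complexity, and the truncated tensor products of \citet{smolyak}.

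\section{Preliminaries}

{\bf Notation:} An MDP $\M$ has a standard Borel state space $\cS$, a finite action space $\A$, mean rewards $r_1,\dots,r_H$ with values in $[0,1]$, and transition kernels $P_1,\dots,P_{H-1}$. We often write $x$ for a pair $(s,a)$. All maps are measurable. For a signed measure, function or matrix $F$, we write $F_+$ and $F_-$ for its positive and negative parts, and $\|F\|_1$ for its total absolute mass. The norm $\|\cdot\|$ is Euclidean, and $\log$ is the natural logarithm. Throughout, $\eps\in(0,1]$.

{\bf MLMDP:} We use the model of \citet{vial}, with signed measures as in \citet{jin}.
\begin{ass}[$\eps$-MLMDP of dimension $d$]\label{ass}
There are a map $\phi:\cS\times\A\to\R^d$ with $\|\phi\|\le1$, vectors $\theta_h\in\R^d$, and $d$-tuples $\mu_h$ of finite signed measures such that, for all $h$ and $x$,
\begin{gather}
|r_h(x)-\phi(x)^\trans\theta_h|\le\eps,\qquad \|P_h(\cdot|x)-\phi(x)^\trans\mu_h\|_1\le\eps,\label{eq:mis}\\
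\|\theta_h\|\le\sqrt d,\qquad \textstyle\int_\cS\|\mu_h(ds)\|\le\sqrt d.\label{eq:norm}
\end{gather}
\end{ass}
An \emph{LMDP} is an MDP that satisfies \eqref{eq:mis} with zero error. We impose no norm bounds on LMDPs. None of our upper bounds uses \eqref{eq:norm}.

{\bf Distances:} The distance between two MDPs with the same $\cS$, $\A$ and $H$ is
\[
\sup_{h,x}\ \max\big\{|r_h(x)-r'_h(x)|,\ \|P_h(\cdot|x)-P'_h(\cdot|x)\|_1\big\},
\]
which is at most $2$. Let $\Delta(\M,\phi)$ be the infimum of the distances from $\M$ to LMDPs with features $\phi$. Let $D(\M,\delta)$ be the least dimension of an LMDP, with any features, within distance $\delta$ of $\M$.

If $H\ge2$ and some LMDP has features $\phi$, then $u=\mu_1(\cS)$ satisfies $\phi(x)^\trans u=1$ for all $x$. We therefore assume that such a vector $u$ exists whenever we discuss $\Delta(\M,\phi)$. It exists in all our examples. Affine functions of $\phi$ are then linear functions of $\phi$.

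{\bf Clipping:} Our examples start from a signed model. If a signed measure $m$ has $m(\cS)=1$, its \emph{clipping} is the probability measure $P=m_+/\|m_+\|_1$. Since $\|m_+\|_1=1+\|m_-\|_1$,
\begin{equation}\label{eq:clip}
\|P-m\|_1=2\|m_-\|_1 .
\end{equation}
All examples have $H=2$, so we omit the subscripts on $P$ and $\mu$.

\section{A separating example}\label{sec:example}

The misspecification counts negative mass at one state-action pair at a time. A linear repair has to remove it from all pairs at once. The following example exploits this by placing a little negative mass on a different next state for each of exponentially many pairs.

\begin{prop}[Small misspecification, large distance]\label{prop:code}
Let $q\ge5$ and $n$ be positive integers with $\eps=2qe^{-n/(3q)}\le1$. There are a feature map $\phi$ of dimension $d=nq^2$, a kernel $P$, and $nq$ exactly linear reward functions, each of which forms an $\eps$-MLMDP with $P$. For every transition kernel $P'$ that is linear in $\phi$:
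\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item $\sup_x\|P(\cdot|x)-P'(\cdot|x)\|_1\ge2-4/q$.
\item For one of the reward functions and one initial state, every policy that is optimal under $P'$ is $(1-4/q)$-suboptimal under $P$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $Y\subset\Z_q^n$ be maximal subject to two conditions: it is closed under adding $(1,\dots,1)$, and distinct words agree in at most $2n/q$ coordinates. Every word of $\Z_q^n$ agrees with some word of $Y$ in more than $2n/q$ coordinates, since otherwise it could be added together with its shifts. The Chernoff bound then gives $N:=|Y|\ge e^{n/(3q)}$.

Call $t=(i,j)\in[n]\times\Z_q$ a \emph{task}, and let $Y_t=\{y\in Y:y_i=j\}$. Then $|Y_t|=N/q$. The states are the tasks and the words of $Y$, and $\A=\{1,2\}$. In $\R^{nq}$, with standard basis $(e_t)$, put $c=\frac1{nq}\sum_te_t$ and $v_y=\sum_ie_{(i,y_i)}$. Define vectors in $\R^{nq}\times\R^{nq}\times\R$, padded with zeros to dimension $d$:
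\begin{align*}
\phi(t,1)&=(e_t,0,0), & \phi(y,1)&=(2c-v_y/n,0,0), & \mu(y)&=(qv_y/N,0,0),\\
\phi(t,2)&=(c,0,\tfrac12), & \phi(y,2)&=(c,v_y/(2\sqrt n),0), & \mu(t)&=0.
\end{align*}
Then $\|\phi\|\le1$ and $\sum_y\|\mu(y)\|=\sqrt d$. The measure $\phi^\trans\mu$ is uniform on $Y_t$ at $(t,1)$, and uniform on $Y$ under action $2$. At $(y,1)$ it has total mass one, and it gives $y'$ the mass $(2-q\ip{v_y}{v_{y'}}/n)/N$. This is negative only for $y'=y$, where it equals $(2-q)/N$. Let $P$ be the clipping of $\phi^\trans\mu$. By \eqref{eq:clip}, the misspecification is at most $2q/N\le\eps$.

If $P'$ is linear in $\phi$, then $P'(y|y,1)\ge0$ reads
\[
\frac1n\sum_{i=1}^nP'(y|(i,y_i),1)\le\frac2{nq}\sum_tP'(y|t,1).
\]
Summing over $y\in Y$ and dividing by $q$ gives
\begin{equation}\label{eq:bell}
\frac1{nq}\sum_tP'(Y_t|t,1)\le\frac2q .
\end{equation}
So some task $t$ has $P'(Y_t|t,1)\le2/q$, whereas $P(Y_t|t,1)=1$. This proves (a).

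The reward function for task $t$ has $\theta_1=(0,0,6/q)$ and $\theta_2=(0,2\sqrt n\,e_t,0)$. From state $t$, action $2$ pays $3/q$ immediately and action $1$ pays nothing. The best reward at step $2$ is $1$ on $Y_t$ and $0$ elsewhere. For the task just found, $P'$ strictly prefers action $2$. Under $P$, action $1$ has value $1$ and action $2$ has value $4/q$. This proves (b).
\end{proof}

With $q=8$, the misspecification is $e^{-\Omega(d)}$ and the planning loss is at least $1/2$. With $n=q^2\to\infty$, the misspecification tends to zero while the distance tends to its largest possible value. By contrast, planning in the signed model $\phi^\trans\mu$ loses at most $2\eps$ on every task.

\begin{rem}[Testing]
Start at a uniformly random task $t$ and play action $1$. The next state lies in $Y_t$ with probability one, but by \eqref{eq:bell} this has probability at most $2/q$ in every LMDP with features $\phi$. Thus one episode rejects linearity at level $2/q$, however small $\eps$ is. Inequality \eqref{eq:bell} resembles the noncontextuality inequalities of quantum theory, which also detect negativity in a linear model \citep[see][]{spekkens}.
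\end{rem}

\section{Repair procedures}\label{sec:repair}

{\bf Original features:} Let $Z$ be the closed convex hull of the features, and let $\bar z$ be its centroid within its affine hull. For $\eta\in[0,1]$, let $N_\phi(\eta)$ be the least number of points of $Z$ whose convex hull contains $(1-\eta)Z+\eta\bar z$. It may be infinite at $\eta=0$. Define
\begin{equation}\label{eq:omega}
\omega_\phi(\eps)=\inf_{\eta\in[0,1]}\big(\eta+\eps N_\phi(\eta)\big).
\end{equation}
The first repair shrinks the features into such a polytope, and then cancels the negative mass at all of its vertices.

\begin{prop}[Shrink and fill]\label{prop:repair}
If $\M$ satisfies \eqref{eq:mis}, then $\Delta(\M,\phi)\le6\,\omega_\phi(\eps)$.
\end{prop}

\begin{proof}
The reward $(\phi^\trans\theta_h+\eps)/(1+2\eps)$ is affine in $\phi$, lies in $[0,1]$, and is within $2\eps$ of $r_h$.

For the transitions, fix $h$ and write $m_z=z^\trans\mu_h$. The bounds $\|(m_z)_-\|_1\le\eps$, $|m_z(\cS)-1|\le\eps$ and $\|m_z\|_1\le2$ hold at every feature. They are closed convex conditions, so they hold on $Z$. Fix $\eta$ with $N=N_\phi(\eta)$ finite, and let $v_1,\dots,v_N$ be the corresponding points. Set
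\[
\nu=\sum_{j=1}^N(m_{v_j})_-,\qquad Q_z=m_{(1-\eta)z+\eta\bar z}+\nu,\qquad \tau=1+\eps+\nu(\cS).
\]
For $z\in Z$, the measure $Q_z$ is a convex combination of the nonnegative measures $m_{v_j}+\nu$. Its mass lies in $[\tau-2\eps,\tau]$. Hence, for any fixed probability measure $\nu_0$,
\[
P'_z=Q_z/\tau+(1-Q_z(\cS)/\tau)\,\nu_0
\]
is a probability measure, and it is affine in $z$. At $z=\phi(x)$ we have $\|P_h(\cdot|x)-Q_z\|_1\le\eps+4\eta+N\eps$. Also $\|Q_z-P'_z\|_1\le(\tau-1)+2\eps\le(N+3)\eps$. The sum is at most $6(\eta+N\eps)$.
\end{proof}

{\bf New features:} After discretization, the signed model is a matrix $F$ of rank at most $d$ with little negative mass. We want a matrix $E\ge F_-$ of low rank and small mass, so that $F+E\ge0$. We build $E$ from rank-one matrices supported on \emph{rectangles}, meaning products of a set of rows and a set of columns.

The rectangles come from repeated splitting. Write $F(x,y)=\ip{p_x}{q_y}$, draw a Gaussian vector $g$, and keep the rows with $\ip g{p_x}>0$ and the columns with $\ip g{q_y}<0$. Give this random rectangle total weight $4$. Every negative entry is then still covered with weight at least one. For a suitable factorization, the weighted positive mass shrinks by a factor $1-\Omega(1/\sqrt d)$, as long as the negative mass is much smaller. So about $\sqrt d\log(1/\delta)$ rounds bring the mass down to $\delta$, at total weight $\delta^{-O(\sqrt d)}$.

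\begin{rem}[Cleaning]\label{rem:clean}
Splitting alone is not enough. A negative entry can double its weight in each round, so the negative mass may grow by a large power of $1/\delta$. However, an entry gains weight quickly only when the angle between $p_x$ and $q_y$ is noticeably obtuse. We periodically isolate such entries and pay for them directly. The number of cells needed to do this for $B$ rounds at once is only polynomial in $B$, because all the cuts are hyperplanes in the same $d$-dimensional space. Cleaning therefore costs a constant factor per round.
\end{rem}

\section{Main results}\label{sec:results}

The first theorem answers \ref{q1} for all $d\ge3$ and all $\eps$ simultaneously.

\begin{thm}[Worst case]\label{thm:worst}
There are absolute constants $c,C>0$ such that the following hold for all $d\ge3$ and $\eps\in(0,1]$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
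\item Every $\eps$-MLMDP of dimension $d$ has $\Delta(\M,\phi)\le C\eps^{2/d}$.
\item Some $\eps$-MLMDP of dimension $d$, with finitely many states, one action and $H=2$, has $\Delta(\M,\phi)\ge c\,\eps^{2/d}$.
\end{enumerate}
\end{thm}

For \ref{q2}, let $\Delta_\phi(\eps)$ be the supremum of $\Delta(\M,\phi)$ over all MDPs that satisfy \eqref{eq:mis} with features $\phi$. We omit \eqref{eq:norm} here so that $\Delta_\phi$, like $\omega_\phi$, does not depend on the choice of coordinates.

\begin{thm}[Given features]\label{thm:given}
If $\cS$ is infinite, then for every feature map $\phi$ and every $\eps\in(0,1]$,
\[
\frac{\omega_\phi(\eps)}{8d^2\log(8d/\eps)}\le\Delta_\phi(\eps)\le6\,\omega_\phi(\eps).
\]
\end{thm}

\begin{rem}[Anchors]
If $Z$ has $N$ vertices, then $\Delta_\phi(\eps)\le6N\eps$. Conversely, suppose $\Delta_\phi(\eps)\le A\eps$, and let $A'=9Ad^2\log(8d/\eps)$. Then $N_\phi(\eta)\le A'$ for some $\eta\le A'\eps$. So misspecification is equivalent to perturbation, up to factors polynomial in $d$ and $\log(1/\eps)$, exactly when there are polynomially many approximate anchors.
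\end{rem}

The last theorem answers \ref{q3}.

\begin{thm}[New features]\label{thm:new}
Fix $\beta\in(0,1)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item For each $d$ there is $\eps_0(d,\beta)>0$ such that, for $\eps\le\eps_0(d,\beta)$, every $\eps$-MLMDP of dimension $d$ has
\[
D(\M,\eps^\beta)\le H\eps^{-7\beta\sqrt d}.
\]
\item For $d\ge2000/\beta$ and $\eps\le d^{-40/\beta^2}$, some $\eps$-MLMDP of dimension $d$, with one action and $H=2$, has
\[
D(\M,\eps^\beta)\ge\eps^{-\beta^{3/2}\sqrt d/128}-d.
\]
\end{enumerate}
\end{thm}

\begin{rem}[Range of the bounds]
The exponents match in their dependence on $d$, but not on $\beta$. Part (a) is asymptotic in $\eps$ for fixed $d$. Part (b) already applies when $\eps$ is polynomially small in $d$, and then requires dimension $d^{\Omega(\sqrt d)}$.
\end{rem}

\begin{rem}[Reductions]
Suppose we bound regret in an MLMDP by viewing it as a corrupted LMDP with the same features. By Theorem~\ref{thm:worst}, the corruption per step can be of order $\eps^{2/d}$, while the per-episode loss in the bound of \citet{vial} is linear in $\eps$ up to logarithms. By Theorem~\ref{thm:new}, new features do not rescue the reduction at polynomial cost. This limits black-box arguments only. A particular corruption analysis may still extend to signed models.
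\end{rem}

The proofs are in Appendices~\ref{app:worst}--\ref{app:lower}. The three lower bounds use different constructions.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item For Theorem~\ref{thm:worst}, we replace the code of Section~\ref{sec:example} by a packing of the sphere. Keeping the packing inside a cube is what makes the constant independent of $d$.
\item For Theorem~\ref{thm:given}, linear programming duality turns the absence of a good polytope into a family of caps that rarely overlap. Each cap receives its own next state.
\item For Theorem~\ref{thm:new}, the negative entries lie near the set where several pairs of unit vectors are orthogonal. We show that a low-rank function that is large on this thin set must have much more mass than the set itself accounts for.
\end{itemize}

\section{Other results}

Theorem~\ref{thm:worst} keeps the features, while Theorem~\ref{thm:new} lets their number grow as $\eps\to0$. In between, one could allow any fixed number of new features. This does not improve the exponent $2/d$.

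\begin{prop}[Boundedly many new features]\label{prop:trace}
The MLMDP of Theorem~\ref{thm:worst}(b) is at distance at least $c\,\eps^{2/d}/(D+d)-\eps$ from every LMDP of dimension $D$.
\end{prop}
\begin{proof}[Proof idea]
The negative masses lie on the diagonal of a square submatrix. Any correction therefore has large trace, and a low-rank matrix with large trace has a large eigenvalue. Appendix~\ref{app:trace} gives the details.
\end{proof}

\section{Conclusion}

MLMDPs form a much larger class than small perturbations of LMDPs. With the original features, the distance to an LMDP is $\Theta(\eps^{2/d})$ in the worst case, and it is governed in general by polytope approximation. With new features, reaching distance $\eps^\beta$ for a fixed $\beta\in(0,1)$ costs dimension $\eps^{-\Theta(\sqrt d)}$. Existing MLMDP regret bounds thus cover processes that no LMDP of comparable size describes to comparable accuracy.

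Two questions remain open: the exact dependence on $\beta$ in Theorem~\ref{thm:new}, and whether its upper bound holds when $\eps$ is only polynomially small in $d$.

\appendix

\section{Theorem \ref{thm:worst} proof}\label{app:worst}

\subsection{Upper bound}

\citet{nnr} prove the following, with an absolute constant $C_0\ge1$. If $\mathcal K\subset\R^n$ is a convex body with centroid $0$ and $\eta\in(0,1/2)$, then some polytope with at most $C_0^n\eta^{-(n-1)/2}$ vertices lies between $(1-\eta)\mathcal K$ and $\mathcal K$.

The set $Z$ lies in the hyperplane $\{z:z^\trans u=1\}$, so its dimension is at most $d-1$. Hence $N_\phi(\eta)\le C_0^d\eta^{1-d/2}$ for $\eta\in(0,1/2)$. Take $\eta=C_0^2\eps^{2/d}$. If $\eta<1/2$, then $\eps N_\phi(\eta)\le\eta$, and Proposition~\ref{prop:repair} gives $\Delta(\M,\phi)\le12\eta$. Otherwise $\Delta(\M,\phi)\le2\le4\eta$. \qed

\subsection{Lower bound}

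Let $n=d-1\ge2$ and $\eta=\eps^{2/d}/2200$. Here and in Appendix~\ref{app:lower}, we use that the unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$.

\begin{clm}[Packing]
There is a finite set $Y=-Y$ in $\Sigma=\{y\in[-2,2]^n:\|y\|^2=n\}$, of size $N\ge(2200\eta)^{-(n-1)/2}$, such that $\ip y{y'}\le(1-\eta)n$ for all distinct $y,y'\in Y$.
\end{clm}
\begin{proof}
Take a maximal symmetric subset of $\Sigma$ with this separation. It is finite by compactness. Every $z\in\Sigma$ has $\ip zy>(1-\eta)n$ for some $y\in Y$, since otherwise $\pm z$ could be added.

For $v\in[1,2]^n$, we have $\sqrt n\,v/\|v\|\in\Sigma$ and $\|v\|\le2\sqrt n$. So $v$ lies in the cylinder of length $2\sqrt n$ and radius $\sqrt{8n\eta}$ that starts at the origin and points along some $y\in Y$. Each such cylinder has volume at most
\[
2\sqrt n\Big(\frac{16\pi e\,n\eta}{n-1}\Big)^{(n-1)/2}\le(256\pi e\,\eta)^{(n-1)/2}\le(2200\eta)^{(n-1)/2},
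\]
where we used $4n\le8^{n-1}$ and $n\le2(n-1)$. The $N$ cylinders cover a cube of volume one.
\end{proof}

There is one action and all rewards are zero. Each state $s$ carries a vector $\xi(s)\in\R^n$. The states are
\begin{itemize}[itemsep=0pt,topsep=0pt]
\item the points $y\in Y$, with $\xi(y)=-y/((1-\eta)n)$;
\item $2n$ \emph{test states}, with $\xi=\pm e_i/2$;
\item a state $o$, with $\xi(o)=0$.
\end{itemize}
Put $\phi(s)=\frac45(1,\xi(s))$, $\mu(y)=\frac5{8N}(1,y)$ and $\mu(o)=\frac58(1,0)$, and let $\mu$ vanish on test states. Then $\|\phi\|\le1$ and $\sum_s\|\mu(s)\|=\frac58(\sqrt d+1)\le\sqrt d$.

The signed model gives mass $1/2$ to $o$ and mass $(1+\ip{\xi(s)}y)/(2N)$ to $y$. These masses sum to one because $Y=-Y$. The only negative ones occur at $s=y$, and they equal $-\eta/(2N(1-\eta))$. Let $P$ be the clipping. By \eqref{eq:clip}, its misspecification is at most
\[
2\eta/N\le(2200\eta)^{(n+1)/2}=\eps .
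\]

Let $P'$ be any transition kernel that is linear in $\phi$, and fix $y\in Y$. Then
\[
g_y(s):=P'(y|s)-\phi(s)^\trans\mu(y)=a+\ip w{\xi(s)}
\]
for some $a\in\R$ and $w\in\R^n$. The average of $|g_y|$ over the test states is $\rho_y=\frac1n\sum_i\max\{|a|,|w_i|/2\}$. Since $P'(y|y)\ge0$ and $\|y\|_\infty\le2$,
\[
\frac{\eta}{2N(1-\eta)}\le g_y(y)\le|a|+\frac{2\|w\|_1}{(1-\eta)n}\le\frac{5\rho_y}{1-\eta}.
\]
Thus $\sum_y\rho_y\ge\eta/10$. No clipping occurs at test states, so one of them has $\|P(\cdot|s)-P'(\cdot|s)\|_1\ge\eta/10$. This proves part (b) with $c=1/22000$. \qed

\subsection{Proposition \ref{prop:trace} proof}\label{app:trace}

Let $P'$ be the kernel of an LMDP of dimension $D$ at distance $\delta$ from this example. Consider the $Y\times Y$ matrix with entries $P'(y'|y)-\phi(y)^\trans\mu(y')$. Its rank is at most $D+d$, and its trace is at least $\eta/2$. Each row has absolute sum at most $\delta+\eps$, which bounds the modulus of every eigenvalue. Therefore $\eta/2\le(D+d)(\delta+\eps)$. \qed

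\section{Theorem \ref{thm:given} proof}

The upper bound is Proposition~\ref{prop:repair}. For the lower bound, write $\omega=\omega_\phi(\eps)$ and $L=d\log(8d/\eps)$. Note that $\eps\le\omega\le1+\eps\le2$. We give two examples, both with zero rewards.

{\bf First example:} Choose distinct state-action pairs $x_0,\dots,x_d$ and $\lambda\ne0$ with $\sum_i\lambda_i\phi(x_i)=0$. Let $P$ be supported on two states $y,y'$, with $P(y|x_i)-P(y'|x_i)=\eps\operatorname{sign}(\lambda_i)$, and uniform on these two states at all other pairs. This kernel is within $\eps$ of a constant kernel, which is linear. Every linear kernel has $\sum_i\lambda_i(P'(y|x_i)-P'(y'|x_i))=0$, while the same sum for $P$ is $\eps\|\lambda\|_1$. Hence
\begin{equation}\label{eq:trivial}
\Delta_\phi(\eps)\ge\eps .
\end{equation}
If $Z$ is a single point, then $\omega=\eps$ and we are done.

{\bf Caps:} Otherwise, view $\mathcal K=Z-\bar z$ as a convex body in its span, of dimension $n\in[1,d-1]$. Its centroid is $0$, so Minkowski's inclusion $-\mathcal K\subset n\mathcal K$ holds. Let $\eta=\omega/4$. The set of $y$ in this span with $\max_{\xi\in\mathcal K}\ip\xi y=1$ lies in the ball of radius $n$ for the norm $\max_{\xi\in\mathcal K}|\ip\xi y|$. It therefore contains an $\eta$-net $Y$ for that norm with $|Y|\le(1+2n/\eta)^n$. Since $\eta\ge\eps/4$, we get $1+\log|Y|\le L$. Define the caps
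\[
C_y=\{\xi\in\mathcal K:\ip\xi y>1-\eta\},\qquad y\in Y.
\]

\begin{clm}[Caps that rarely overlap]\label{clm:caps}
There is a probability vector $(p_y)_{y\in Y}$ such that $\sum_{y:\,\xi\in C_y}p_y\le2\eps L/\omega$ for every $\xi\in\mathcal K$.
\end{clm}
\begin{proof}
Suppose a finite set $V\subset\mathcal K$ meets every cap. By the net property, the support function of $V$ is at least $1-2\eta$ times that of $\mathcal K$. So the convex hull of $V$ contains $(1-2\eta)\mathcal K$, and
\[
|V|\ge N_\phi(2\eta)\ge(\omega-2\eta)/\eps=\omega/(2\eps).
\]
Identify points that lie in the same caps, so that the set system is finite. By \citet{lovasz}, the least size of a hitting set for $|Y|$ sets is at most $1+\log|Y|$ times the least weight of a fractional hitting set. That weight is thus at least $\omega/(2\eps L)$. By linear programming duality, there are nonnegative weights on the caps with this total such that each point is covered by weight at most one. Normalize them.
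\end{proof}

{\bf Second example:} Identify $Y$ with a set of states, and choose one more state $o$. At $z\in Z$, define the signed model
\[
m_z(y)=\frac{p_y}{L}\big(1-\eta-\ip{z-\bar z}y\big),\qquad m_z(o)=1-\sum_{y\in Y}m_z(y).
\]
It is affine in $z$. We have $m_z(o)\ge1-(1+n)/L\ge0$. Also $m_z(y)\ge-\eta p_y/L$, and $m_z(y)<0$ only if $z-\bar z\in C_y$. By Claim~\ref{clm:caps}, $\|(m_z)_-\|_1\le2\eps\eta/\omega=\eps/2$. So the clipping $P$ satisfies \eqref{eq:mis}.

Let $\phi^\trans\mu'$ be any linear transition kernel, and put $g_y(z)=z^\trans\mu'(y)-m_z(y)$. This is a linear function on $Z$. Since $z^\trans\mu'(y)\ge0$ on all of $Z$, we have $\max_Zg_y\ge\eta p_y/L$.

Choose a basis $z_1,\dots,z_{n+1}\in Z$ of the span of $Z$ with the largest absolute determinant. By Cramer's rule, every point of $Z$ has coefficients in $[-1,1]$ in this basis, which is a barycentric spanner \citep{awerbuch}. Hence $\sum_j|g_y(z_j)|\ge\eta p_y/L$. Summing over $y$, some $j$ has $\sum_y|g_y(z_j)|\ge\eta/(dL)$. The function $\sum_y|g_y|$ is convex and continuous, so it has the same supremum over the features as over $Z$. It follows that
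\[
\Delta_\phi(\eps)\ge\frac{\omega}{4dL}-\eps .
\]
Averaging this with \eqref{eq:trivial} proves the theorem. \qed

\section{Theorem \ref{thm:new}(a) proof}

We first cover the negative entries of a finite matrix by weighted rectangles. We then round the weights, and finally reduce MLMDPs to finite matrices. Until the last step, $F(x,y)=\ip{a_x}{b_y}$ is a finite matrix with $a_x,b_y\in\R^d$. We write $\sum_R$ for a sum over the entries of a rectangle $R$.

\subsection{Factorization}

The next claim is a consequence of the position of \citet{lewis}. We include its proof.

\begin{clm}[Lewis position]\label{clm:lewis}
For every rectangle $R$, there are linear maps $A,A':\R^d\to\R^d$ such that $p_x=Aa_x$ and $q_y=A'b_y$ satisfy $F(x,y)=\ip{p_x}{q_y}$ on $R$, and
\[
\sum_R\|p_x\|\|q_y\|\le d\sum_R|F|,\qquad \sum_R|F|\,|c_R|\ge\frac1{\sqrt d}\sum_R|F|.
\]
Here $c_R(x,y)=F(x,y)/(\|p_x\|\|q_y\|)$, with $0/0=0$.
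\end{clm}
\begin{proof}
Let $V$ be the span of the vectors $a_x$ over the rows of $R$, and let $k=\dim V$. The case $k=0$ is trivial. Among linear maps $A:V\to V$ with $\sum_x\|Aa_x\|\le k$, choose one that maximizes $|\det A|$. It is invertible and the constraint is tight. The first-order condition for perturbations $(I+tM)A$ says that $\sum_xp_xp_x^\trans/\|p_x\|$ is a multiple of the identity on $V$, where zero vectors are omitted. Taking traces shows that the multiple is one.

Let $\Pi$ be the orthogonal projection onto $V$. Extend $A$ as $A\Pi$, and put $A'=A^{-\trans}\Pi$. With $Q=\sum_y\|q_y\|$,
\[
\sum_R\|p_x\|\|q_y\|=kQ,\qquad \sum_R|F|\,|c_R|=\sum_R\frac{\ip{p_x}{q_y}^2}{\|p_x\|\|q_y\|}=Q.
\]
Finally, $Q\le\sum_R|F|$ because $|c_R|\le1$, and $\sum_R|F|\le\sqrt k\,Q$ by Cauchy--Schwarz.
\end{proof}

Fix one such factorization for each $R$. We call $\|p_x\|\|q_y\|$ the \emph{envelope} of $R$. It has rank at most one and dominates $|F|$ on $R$.

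\subsection{Fractional cover}

For an integer $T\ge1$, define
\[
J=(19d^3T^2)^{2d},\qquad B=\lceil\log_2J\rceil,\qquad \Gamma=4e(d^{3/2}+T^2)J.
\]
For fixed $d$, the quantity $\Gamma$ is polynomial in $T$.

\begin{lem}[Fractional cover]\label{lem:cover}
There are finitely many rectangles $R_i$, weights $w_i>0$, and nonnegative matrices $E_i$ of rank at most one with $E_i\ge F_-$ on $R_i$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=0pt]
\item the rectangles containing any given negative entry have total weight at least one;
\item $\sum_iw_i\le8^T$;
\item $\sum_iw_i\|E_i\|_1\le d\,e^{-T/(2\sqrt d)}\|F_+\|_1+\Gamma\|F_-\|_1$.
\end{enumerate}
\end{lem}

\begin{proof}
We maintain a list of weighted \emph{active} rectangles, starting with the whole matrix at weight one. We run $T$ rounds of splitting, and clean after every $B$-th round. Rectangles that we \emph{retire} become the $R_i$, and each $E_i$ is zero outside $R_i$.

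\emph{Splitting.} For an active rectangle $R$ of weight $w$ and a standard Gaussian vector $g$, let
\[
R_g=\{(x,y)\in R:\ip g{p_x}>0>\ip g{q_y}\}.
\]
Replace $R$ by the possible nonempty values of $R_g$, each with weight $4w$ times its probability. A nonzero entry with $c=c_R(x,y)$ lies in $R_g$ with probability $\arccos(c)/(2\pi)$. So the children containing it have total weight $w\kappa(c)$, where $\kappa(c)=1-\frac2\pi\arcsin c$. We will use
\begin{equation}\label{eq:kappa}
1\le\kappa(c)\le1+|c|\quad(c<0),\qquad \kappa(c)\le1-c/2\quad(c>0).
\end{equation}

\emph{Cleaning.} This step occurs only if $B\le T$. An active rectangle has $B$ ancestors that were split in the last $B$ rounds. Let $G=4dT$. For the map $A$ of each of these ancestors, consider the linear forms
\[
a\mapsto(Aa)_i-(j/G)(Aa)_{i'},\qquad i,i'\in[d],\quad j\in\{-G,\dots,G\}.
\]
Partition the rows according to the signs, in $\{-,0,+\}$, of all these forms at $a_x$. Partition the columns in the same way, using $A'$ and $b_y$. Replace the rectangle by the resulting product \emph{pieces}, each with the same weight as the rectangle.

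There are at most $9d^3T^2$ forms on each side. Any $k$ linear forms on $\R^d$ have at most $(2k+1)^d$ sign patterns, by the recurrence $f(k,d)\le f(k-1,d)+2f(k-1,d-1)$. So there are at most $J$ pieces.

Fix a piece and one of the ancestors $R$. The vectors $p_x$ on the piece are nonzero, because their rows survived the splitting of $R$. The signs determine a coordinate of largest magnitude, its sign, and the ratio of each other coordinate to it up to $1/G$. Thus the vectors $p_x/\|p_x\|_\infty$ are within $\sqrt d/G$ of one another. So are the vectors $p_x/\|p_x\|$, since projection onto the unit ball is a contraction. The same holds for columns. Therefore $c_R$ varies by at most $2\sqrt d/G\le1/(2T)$ on the piece.

If $c_R<-1/T$ somewhere on the piece, for one of the $B$ ancestors $R$, retire the piece. Let $E_i$ be the envelope of $R$ restricted to it. Since $c_R\le-1/(2T)$ on the whole piece,
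\begin{equation}\label{eq:retire}
F_-\le E_i\le2TF_-\quad\text{on }R_i.
\end{equation}
All other pieces stay active.

\emph{Termination.} After round $T$, and its cleaning if there is one, retire each active rectangle with its own envelope.

\emph{Proof of (i) and (ii).} Count both active and retired rectangles. By \eqref{eq:kappa}, splitting does not decrease the weight that covers a negative entry, and cleaning preserves it. The total weight grows by a factor of at most $4$ per round and at most $J\le2^B$ per cleaning.

\emph{Negative mass.} Fix a negative entry. Let $W$ be the active weight covering it at the start of a block of $B$ rounds. Within the block, this weight is at most $2^BW\le2JW$.

Call a rectangle containing the entry \emph{tame} if every ancestor $R$ split during the block had $c_R\ge-1/T$ at the entry. By \eqref{eq:kappa}, the weight of tame rectangles grows by a factor of at most $1+1/T$ per round. At the cleaning, the entry stays active only in pieces of tame rectangles. Hence $W\le(1+1/T)^T\le e$ at the start of every block. It follows that, at all times,
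\[
\sum_{\text{active }(w,R)}w\sum_RF_-\le U:=2eJ\|F_-\|_1 .
\]

\emph{Positive mass.} Let $\Phi=\sum_{\text{active }(w,R)}w\sum_RF_+$. Claim~\ref{clm:lewis} gives
\[
\sum_RF_+c_R\ge\frac1{\sqrt d}\sum_RF_+-\sum_RF_- .
\]
So, by \eqref{eq:kappa}, one round replaces $\Phi$ by at most $(1-\frac1{2\sqrt d})\Phi+U/2$. Cleaning does not increase $\Phi$. At termination, therefore, $\Phi\le e^{-T/(2\sqrt d)}\|F_+\|_1+\sqrt d\,U$.

\emph{Proof of (iii).} By Claim~\ref{clm:lewis}, the rectangles retired at termination contribute at most $d(\Phi+U)$. By \eqref{eq:retire}, each of the at most $T$ cleanings contributes at most $2TU$. The total is at most $d\,e^{-T/(2\sqrt d)}\|F_+\|_1+2(d^{3/2}+T^2)U$.
\end{proof}

\subsection{Rounding}

\begin{lem}[Low-rank correction]\label{lem:round}
Suppose $F$ has $N$ rows, each with positive mass at most $2$ and negative mass at most $\eps$. Put $\ell=1+\log_2N$ and $\zeta=2d\,e^{-T/(2\sqrt d)}+\Gamma\eps$. Then there is a matrix $E\ge F_-$ of rank at most $5\ell^28^T$ whose row sums are at most $12\ell\zeta$.
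\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:cover} to any $N'$ of the rows. Keep each index $i$ independently with probability $\min\{1,\ell w_i\}$. A negative entry is left uncovered with probability at most $e^{-\ell}\le1/N$. So, in expectation, we keep at most $\ell8^T$ matrices, their total mass is at most $\ell N'\zeta$, and the uncovered negative mass is at most $\eps$. By Markov's inequality, some outcome is within a factor $4$ of all three bounds.

Add up the kept matrices. Then add the matrix in which every row is the vector of column sums of the uncovered part of $F_-$. The result dominates $F_-$ on these $N'$ rows and has rank at most $4\ell8^T+1$. At least half of its rows have sum at most $8\ell\zeta+4\eps\le12\ell\zeta$. Use it on those rows, and repeat on the rest. At most $\ell$ repetitions are needed, and the ranks add.
\end{proof}

\subsection{From matrices to MDPs}

Fix $h$ and write $m_x=\phi(x)^\trans\mu_h$. These measures lie in the ball of radius $2$ of a normed space of dimension at most $d$. Choose an $\eps$-net $m_{x_1},\dots,m_{x_N}$ among them, with $N\le(1+4/\eps)^d$. Let $i(x)$ be the first index with $\|m_x-m_{x_i}\|_1\le\eps$.

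Let $\nu$ be a probability measure that dominates the components of $\mu_h$. Choose a finite partition of $\cS$ into cells of positive measure such that each density $dm_{x_i}/d\nu$ is within $\eps$ in $L^1(\nu)$ of its conditional expectation given the partition. For each cell $Y$, put $F(i,Y)=m_{x_i}(Y)$. This matrix has rank at most $d$ and satisfies the hypotheses of Lemma~\ref{lem:round}. With the resulting matrix $E$, define
\[
Q_i=\sum_Y(F+E)(i,Y)\,\nu(\cdot|Y).
\]
These measures are nonnegative and span a space of dimension at most $d+5\ell^28^T$. Moreover,
\[
\|Q_{i(x)}-P_h(\cdot|x)\|_1\le3\eps+12\ell\zeta\le15\ell\zeta .
\]
If $15\ell\zeta<1$, normalizing each $Q_i$ preserves the span and at most doubles the error. Use the coordinates of the normalized $Q_{i(x)}$ in a basis of the span as features. Concatenate these features over $h$, and append $r_1,\dots,r_H$ as further coordinates. This gives an LMDP of dimension at most $H(d+1+5\ell^28^T)$ within distance $30\ell\zeta$ of $\M$.

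Finally, take $T=\lceil3\beta\sqrt d\log(1/\eps)\rceil$. Then $\zeta\le2d\eps^{3\beta/2}+\Gamma\eps$ and $8^T\le8\eps^{-6.3\beta\sqrt d}$. For fixed $d$ and $\beta$, both $\ell$ and $\Gamma$ are polylogarithmic in $1/\eps$. So for small $\eps$, the distance is at most $\eps^\beta$ and the dimension is at most $H\eps^{-7\beta\sqrt d}$. \qed

\section{Theorem \ref{thm:new}(b) proof}\label{app:lower}

\subsection{Construction}

Let $b=\lceil4/\beta\rceil$, so that $4\le b\le5/\beta$. Let $n=2m+4$ be the largest even integer with $bn^2\le d$. Since $\beta d\ge2000$,
\begin{equation}\label{eq:m}
m-1\ge\tfrac12\sqrt{\beta d/5}-4\ge\sqrt{\beta d}/8 ,
\end{equation}
and in particular $m\ge2$. Put $\eta=\eps^{2/(b+2)}/4$, so that $\eps^{\beta/2}/4\le\eta\le1/4$.

Let $\cS$ be the product of $b$ copies of the unit sphere in $\R^n$, with uniform measure $\nu$. There is one action and all rewards are zero. Define, padding with zeros to dimension $d$,
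\[
\phi(x)=\frac{(x_jx_j^\trans)_{j=1}^b}{\sqrt b},\qquad \mu(dy)=\frac{(ny_jy_j^\trans-\eta I)_{j=1}^b}{(1-\eta)\sqrt b}\,\nu(dy).
\]
Then $\|\phi\|=1$ and $\int\|\mu\|\le n/(1-\eta)\le\sqrt d$. The measure $\phi(x)^\trans\mu$ has density
\[
F(x,y)=\frac1{1-\eta}\Big(\frac nb\sum_{j=1}^b\ip{x_j}{y_j}^2-\eta\Big),
\]
which integrates to one. Let $P$ be its clipping.

For fixed $x$, the variables $\ip{x_j}{y_j}$ are independent with density $p(t)=c_n(1-t^2)^{(n-3)/2}$, where $1/2\le c_n\le\sqrt{n/(2\pi)}$. Thus the vector $(\sqrt n\ip{x_j}{y_j})_j$ has density at most $(2\pi)^{-b/2}$. We have $F<0$ only when this vector lies in the ball of radius $\sqrt{b\eta}$, which has probability at most $(e\eta)^{b/2}$. Also $F\ge-4\eta/3$. By \eqref{eq:clip}, the misspecification is at most $\frac83\eta(e\eta)^{b/2}\le(e\eta)^{1+b/2}\le\eps$.

\subsection{Approximating a density on the negative set}

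We identify a bounded function $g$ on $[-1,1]$ with the kernel $g(\ip xy)$ on the sphere. For any kernel, $\|\cdot\|_\op$ is the norm of its integral operator on $L^2$ of the uniform measure. We use two classical facts \citep[Chapter 2]{atkinson}. First, the Funk--Hecke formula gives
\[
\|g\|_\op=\sup_{k\ge0}\Big|\int_{-1}^1g(t)G_k(t)p(t)\,dt\Big|,
\]
where $G_k$ is the Gegenbauer polynomial of degree $k$ for this sphere, with $G_k(1)=1$. Second, Laplace's formula gives $G_k(t)=\E\,(t+\mathrm i\sqrt{1-t^2}\,U)^k$, where $U$ is one coordinate of a uniform unit vector in $\R^{n-1}$.

\begin{clm}[Smoothness]\label{clm:smooth}
For all $k\ge0$ and $|t|\le1/4$, we have $|G_k^{(m)}(t)|\le12^mm!$.
\end{clm}
\begin{proof}
Fix $U$ and let $\psi(z)=z+\mathrm i\sqrt{1-z^2}\,U$. This function is analytic in the unit disk, and $|\psi'|\le2$ for $|z|\le1/2$. Since $|\psi(t)|^2=1-(1-t^2)(1-U^2)$, we have $|\psi(t)|\le1-(1-U^2)/4$. So $|\psi|\le1$ on the disk of radius $(1-U^2)/8$ around $t$. Cauchy's estimate for $\psi^k$ gives
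\[
|G_k^{(m)}(t)|\le8^mm!\;\E\,(1-U^2)^{-m}.
\]
The variable $1-U^2$ has the $\mathrm{Beta}(m+1,\frac12)$ distribution. The expectation therefore equals $\prod_{j=1}^m\frac{j+1/2}{j}$, which is at most $(3/2)^m$.
\end{proof}

Let $w=\sqrt{\eta/(2n)}$. Let $\sigma$ be the indicator of $[-w,w]$, scaled so that $\int\sigma p=1$. Then
\[
\bar\sigma(x,y)=\prod_{j=1}^b\sigma(\ip{x_j}{y_j})
\]
is a probability density for $\nu\times\nu$ with uniform marginals, and $F\le-\eta/2$ on its support. Its height grows without bound as $\eta\to0$. We now approximate it in operator norm by kernels whose height does not depend on $\eta$.

\begin{clm}[One sphere]\label{clm:one}
There are functions $g_0,g_1,\dots$, with $g_l=\sigma$ for all large $l$, such that $\|g_l\|_\infty\le6n^32^l$ and $\|\sigma-g_l\|_\op\le2^{-m(l+1)}$.
\end{clm}
\begin{proof}
Let $v=2^{-l}/(12n)$, and note that $p\ge1/4$ on $[-v,v]$. If $v\le w$, take $g_l=\sigma$. Its height is at most $2/v\le6n^32^l$.

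Otherwise, let $L_j$ be the Legendre polynomials, which satisfy $|L_j|\le1$ on $[-1,1]$. On $[-v,v]$, define
\[
\lambda(t)=\sum_{j<m}\frac{2j+1}{2v}L_j(t/v)\int L_j(s/v)\sigma(s)p(s)\,ds,\qquad g_l=\lambda/p,
\]
and set both functions to zero elsewhere. Then $|\lambda|\le m^2/(2v)$, so $\|g_l\|_\infty\le2m^2/v\le6n^32^l$.

By orthogonality, $\lambda$ and $\sigma p$ have the same integral against each polynomial of degree less than $m$. By Claim~\ref{clm:smooth} and Taylor's theorem, every $G_k$ is within $(12v)^m$ of such a polynomial on $[-v,v]$. Since $\int|\lambda|\le m^2$, the Funk--Hecke formula gives
\[
\|\sigma-g_l\|_\op\le(1+m^2)(12v)^m=\frac{1+m^2}{(m+2)^m}\,2^{-m(l+1)}\le2^{-m(l+1)}.\qedhere
\]
\end{proof}

\begin{lem}[Product of spheres]\label{lem:product}
For every integer $L\ge0$, there is a kernel $g$ on $\cS\times\cS$ with
\[
\|g\|_\infty\le(18n^3)^b4^L,\qquad \|\bar\sigma-g\|_\op\le4^b2^{-(m-1)L}.
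\]
\end{lem}
\begin{proof}
Let $f_0=g_0$ and $f_l=g_l-g_{l-1}$ for $l\ge1$. By Claim~\ref{clm:one} and $\|\sigma\|_\op=1$, we have $\|f_l\|_\infty\le9n^32^l$ and $\|f_l\|_\op\le2\cdot2^{-ml}$. The kernel $\bar\sigma$ is the finite sum of the products $f_{l_1}\otimes\cdots\otimes f_{l_b}$. Following \citet{smolyak}, let $g$ be the sum of the terms with $l_1+\dots+l_b\le L$. At most $2^{s+b-1}$ tuples have sum $s$, and both norms are multiplicative under tensor products. Hence
\[
\|g\|_\infty\le\sum_{s\le L}2^{s+b-1}(9n^3)^b2^s,\qquad \|\bar\sigma-g\|_\op\le\sum_{s>L}2^{s+b-1}2^b2^{-ms}.
\]
Summing the geometric series proves the lemma.
\end{proof}

\subsection{Dimension bound}

Suppose an LMDP with kernel $\phi'^\trans\mu'$ and dimension $D$ is within distance $\eps^\beta$ of our example. Put $k=D+d$ and $\delta=2\eps^\beta$. Let $f'$ be the density of the part of $\mu'$ that is absolutely continuous with respect to $\nu$, and define
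\[
E(x,y)=\phi'(x)^\trans f'(y)-F(x,y).
\]
Taking absolutely continuous parts preserves nonnegativity and does not increase $\|\cdot\|_1$. So, for every $x$, we have $E(x,\cdot)\ge-F(x,\cdot)$ almost everywhere and $\|E(x,\cdot)\|_1\le\eps^\beta+\eps\le\delta$.

The functions $E(x,\cdot)$ form a bounded set that spans a space of dimension at most $k$. Choose a basis $(e_i)$ among them whose absolute determinant is at least half the supremum. By Cramer's rule,
\[
E(x,\cdot)=\sum_ia_i(x)e_i,\qquad |a_i(x)|\le2,\qquad \|e_i\|_1\le\delta .
\]
By Markov's inequality, the set $Y=\{y:\sum_i|e_i(y)|\le2k\delta\}$ has $\nu(Y)\ge1/2$. Let $E_Y(x,y)=E(x,y)\mathbf 1_Y(y)$. Since $E\ge\eta/2$ almost everywhere on the support of $\bar\sigma$, and $\bar\sigma$ has uniform marginals,
\[
\iint\bar\sigma E_Y\,d\nu\,d\nu\ge\eta/4 .
\]
On the other hand, for any bounded kernel $g$,
\[
\iint\bar\sigma E_Y\,d\nu\,d\nu\le\delta\|g\|_\infty+\|\bar\sigma-g\|_\op\sum_i\|a_i\|_{L^2}\|e_i\mathbf 1_Y\|_{L^2}\le\delta\big(\|g\|_\infty+4k^2\|\bar\sigma-g\|_\op\big).
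\]
Apply Lemma~\ref{lem:product} with $L=\lceil2\log_2(k)/(m-1)\rceil$. Then $k^22^{-(m-1)L}\le1$ and $4^L\le4k^{4/(m-1)}$, so
\[
\eta/4\le8\delta\,(18n^3)^b\,k^{4/(m-1)}.
\]
Substituting $\eta\ge\eps^{\beta/2}/4$ and $\delta=2\eps^\beta$ gives
\[
k^{4/(m-1)}\ge\frac{\eps^{-\beta/2}}{256\,(18n^3)^b}.
\]
Since $b\ge4$, $n^2\le d/4$ and $\eps\le d^{-40/\beta^2}$, the denominator is at most $(72n^3)^b\le d^{2b}\le d^{10/\beta}\le\eps^{-\beta/4}$. Together with \eqref{eq:m}, this yields
\[
D+d\ge\eps^{-\beta(m-1)/16}\ge\eps^{-\beta^{3/2}\sqrt d/128},
\]
which completes the proof. \qed

\end{document}
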